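# A Short Proof of the Quadratic Error Bound for Tangent Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a Poisson sample from a smooth compact $m$-dimensional manifold in $\mathbb{R}^d$. Cheng and Chiu proved that two singular value decompositions suffice to estimate the tangent space at a sample point from its $n$ nearest neighbors, with angular error $O(\varepsilon^2)$ and failure probability $O(n^{-1/3})$. Here $\varepsilon$ is the neighborhood radius divided by the local feature size. We give a short, self-contained proof that consists of Taylor's formula, one application of Chebyshev's inequality, and a dimension count. The constants are explicit, and the failure probability improves to $O(1/n)$.

## 1 Introduction

Several algorithms that reconstruct a manifold from sample points need an approximate tangent space at each point [3, 7]. The usual estimate is a flat fitted to the nearby points. The angular error bounds proved for such estimates in [2, 8, 9] are linear in the neighborhood radius. Cheng and Chiu [6] obtained a quadratic bound by taking the quadratic monomials of the coordinates into account. Their algorithm is short, but its derivation and analysis occupy six sections.

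We reprove their theorem. Their algorithm can be viewed as multiplying the data matrix by a filter and then extracting principal components. The filter nearly annihilates the quadratic functions of the tangent coordinates, which removes the effect of curvature. The difficulty is to show that the linear functions survive. They do so for reasons of dimension: the filter differs from the identity in at most $\binom{m+1}{2}$ directions, and suppressing the quadratic functions uses up all of them.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a linear or multilinear map, and $\|\cdot\|_F$ for the Frobenius norm. The $k$th largest singular value of a matrix $\mathsf{Z}$ is given by the max-min formula [10]:

$$\sigma_k(\mathsf{Z})=\max_{\dim U=k}\ \min_{\mathsf{v}\in U,\ \|\mathsf{v}\|=1}\|\mathsf{Z}\mathsf{v}\|. \tag{1.1}$$

Throughout, $\mathcal{M}\subset\mathbb{R}^d$ is a smooth compact manifold without boundary. Its dimension $m$ is a known constant. Put

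$$m_0=\tbinom{m+1}{2},\qquad d_0=\tbinom{d+1}{2},\qquad c=\frac{1}{m+3}.$$

The sample point of interest is the origin. The other sample points form a Poisson process on $\mathcal{M}$ of unknown constant intensity $\mu$. Let $\mathcal{T}$ be the tangent space at the origin. Let $\varrho$ be the local feature size there, that is, the distance to the medial axis of $\mathcal{M}$. The $n$ nearest neighbors of the origin, in random order, are $\mathsf{a}_1,\dots,\mathsf{a}_n$, and the next nearest one is at distance $r=\varrho\varepsilon$. Probability bounds are conditional on $r$.

The *angular error* $\theta$ of an $m$-dimensional subspace $\widehat{\mathcal{T}}$ is its largest principal angle with $\mathcal{T}$. Thus $\sin\theta$ is the maximum of $\nu^t\mathsf{v}$ over unit vectors $\nu\in\mathcal{T}^\perp$ and $\mathsf{v}\in\widehat{\mathcal{T}}$.

We identify a symmetric $d\times d$ matrix $\mathsf{S}$ with the vector $\mathsf{s}\in\mathbb{R}^{d_0}$ that lists its diagonal entries and $\sqrt2$ times its entries above the diagonal, so that $\|\mathsf{s}\|=\|\mathsf{S}\|_F$. Let $\varphi(\mathsf{a})\in\mathbb{R}^{d_0}$ correspond to $\mathsf{a}\mathsf{a}^t$. Then $\|\varphi(\mathsf{a})\|=\|\mathsf{a}\|^2$ and $\mathsf{s}^t\varphi(\mathsf{a})=\mathsf{a}^t\mathsf{S}\mathsf{a}$. The symmetric matrices that vanish on $\mathcal{T}^\perp$ represent the quadratic forms on $\mathcal{T}$. They form a subspace $\mathcal{S}\subset\mathbb{R}^{d_0}$ of dimension $m_0$, which contains $\varphi(\mathsf{x})$ for every $\mathsf{x}\in\mathcal{T}$.

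### 1.2 Main result and comparison with previous work

The costs of a thin and a full singular value decomposition (SVD) of an $i\times j$ matrix are denoted by $T_{\rm tsvd}(i,j)$ and $T_{\rm fsvd}(i,j)$.

**Theorem 1.1** *In the setting above, let $m_0+1\le n\le d_0$. From $\mathsf{a}_1,\dots,\mathsf{a}_n$ and $m$, one can compute in $O\big(T_{\rm tsvd}(n,d_0)+T_{\rm fsvd}(n,d)+d^2n\big)$ time an orthonormal basis of an $m$-dimensional subspace whose angular error $\theta$ has the following property. There is a constant $\kappa$, depending only on $\mathcal{M}$, such that if $\varepsilon\le 1/(8(m+3)\kappa)$, then with probability at least $1-8(m+3)^4/n$,*

$$\sin\theta\le 8\sqrt m\,(m+3)\,\kappa^2\varepsilon^2 .$$

*In particular, $\theta=O(\varepsilon^2)$ with probability $1-O(1/n)$.*

This contains Theorem 1.1 of [6], in which the probability is $1-O(n^{-1/3})$. As in [6], the constants are polynomial in $m$ and do not involve $n$, $d$, the intensity, or the unit of length.

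The proof in [6] estimates the empirical moments of the coordinates entry by entry. It then locates the eigenvalues of two matrices with the block Gershgorin theorem, shows that the linear monomials are almost orthogonal to the quadratic ones, and transfers this to singular vectors by a perturbation theorem. A degenerate case needs a further argument. We keep the estimator of [6] and three ideas from its analysis: writing the normal coordinates in terms of quadratic monomials, bounding the $(m_0+1)$th singular value of the matrix of those monomials, and using Chebyshev's inequality. The corresponding statements are proved afresh below. The dimension count in Lemma 4.2(ii) makes the other steps unnecessary.

Other methods of higher order are known. Cazals and Pouget [4] fit jets to curves and surfaces. Aamari and Levrard [1] obtain nearly optimal rates for every order of smoothness by local polynomial fitting, and their analysis also rests on a lower bound of the type in our Lemma 3.2. Their estimator solves a nonconvex problem at a prescribed radius, so it does not give the running time in Theorem 1.1. Harlim, Jiang and Peoples [11, Section 3.2] prove a second-order bound for a method that corrects a preliminary SVD by quadratic regression. Our proof covers their method too, as the remark in Section 5 shows.

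## 2 Problem formulation, algorithm and overview

### 2.1 Modeling

By the implicit function theorem and compactness, there is a length $\ell>0$ with the following property, wherever the origin lies on $\mathcal{M}$. Inside the open ball of radius $\ell$, the manifold coincides with the graph $\{\mathsf{x}+f(\mathsf{x})\}$ of a smooth map $f:\{\mathsf{x}\in\mathcal{T}:\|\mathsf{x}\|<\ell\}\to\mathcal{T}^\perp$ such that

$$f(\mathsf{0})=\mathsf{0},\qquad \mathrm{D}f|_{\mathsf{0}}=0,\qquad \|\mathrm{D}^2f\|\le 1/\ell,\qquad \|\mathrm{D}^3f\|\le 1/\ell^2 .$$

Let $\kappa$ be the largest local feature size on $\mathcal{M}$ divided by $\ell$. The same $\kappa$ works after rescaling $\mathcal{M}$ or appending zero coordinates. Define $\delta=r/\ell$. The hypothesis of Theorem 1.1, which we assume from now on, gives

$$\delta\le\kappa\varepsilon\le c/8. \tag{2.1}$$

We use a standard property of the Poisson process: given $r$, the points $\mathsf{a}_1,\dots,\mathsf{a}_n$ are independent and uniform in $\mathcal{M}_r=\{\mathsf{y}\in\mathcal{M}:\|\mathsf{y}\|<r\}$. Indeed, ties among distances below $\ell$ have probability zero, since $\|\mathsf{x}+f(\mathsf{x})\|$ increases strictly along rays. If $\mathsf{b}$ is the $(n+1)$th neighbor, the joint density of $(\mathsf{a}_1,\dots,\mathsf{a}_n,\mathsf{b})$ is $\frac{\mu^{n+1}}{n!}\exp(-\mu\operatorname{vol}\mathcal{M}_{\|\mathsf{b}\|})$ on the set where every $\mathsf{a}_p$ lies in $\mathcal{M}_{\|\mathsf{b}\|}$. This expression does not involve the $\mathsf{a}_p$.

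The output of the algorithm below is invariant under scaling. Having conditioned on $r$, we therefore **take $r$ as the unit of length**. Then $\ell=1/\delta$, and Taylor's formula gives, for $\|\mathsf{x}\|\le1$,

$$\|\mathrm{D}f|_{\mathsf{x}}\|\le\delta,\qquad \|f(\mathsf{x})\|\le\tfrac12\delta\|\mathsf{x}\|^2,\qquad \big\|f(\mathsf{x})-\tfrac12\mathrm{D}^2f|_{\mathsf{0}}(\mathsf{x},\mathsf{x})\big\|\le\tfrac16\delta^2. \tag{2.2}$$

Write $\mathsf{a}_p=\mathsf{x}_p+f(\mathsf{x}_p)$ with $\mathsf{x}_p\in\mathcal{T}$, so that $\|\mathsf{x}_p\|\le\|\mathsf{a}_p\|<1$. Define

$$\mathsf{A}=\begin{pmatrix}\mathsf{a}_1^t\\ \vdots\\ \mathsf{a}_n^t\end{pmatrix},\qquad \mathsf{B}=\begin{pmatrix}\varphi(\mathsf{a}_1)^t\\ \vdots\\ \varphi(\mathsf{a}_n)^t\end{pmatrix},\qquad \mathsf{Q}=\begin{pmatrix}\varphi(\mathsf{x}_1)^t\\ \vdots\\ \varphi(\mathsf{x}_n)^t\end{pmatrix}.$$

The matrix $\mathsf{Q}$ appears only in the analysis. Its rows lie in $\mathcal{S}$, so its rank is at most $m_0$.

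### 2.2 Algorithm and overview

1. Compute a thin SVD $\mathsf{B}=\mathsf{L}\operatorname{diag}(\lambda_1,\dots,\lambda_n)\mathsf{R}^t$, where $\mathsf{L}$ is an $n\times n$ orthogonal matrix and $\lambda_1\ge\dots\ge\lambda_n\ge0$.
2. Set $w_i=\lambda_{m_0+1}/\lambda_i$ for $i\le m_0$, reading $0/0$ as $0$, and set $w_i=1$ for $i>m_0$. Compute $\mathsf{W}\mathsf{A}$, where $\mathsf{W}=\mathsf{L}\operatorname{diag}(w_1,\dots,w_n)\mathsf{L}^t$.
3. Compute an SVD of $\mathsf{W}\mathsf{A}$ and return its $m$ leading right singular vectors. Their span is $\widehat{\mathcal{T}}$.

When $\mathsf{B}$ has rank $n$, the algorithm of [6] decomposes a scalar multiple of $\mathsf{L}^t\mathsf{W}\mathsf{A}$, so it has the same output. It uses special rules when some $\lambda_i$ vanishes, whereas we use Step 2 in all cases. The filter $\mathsf{W}$ caps the singular values of $\mathsf{B}$ at $\lambda_{m_0+1}$. In statistics, this operation is known as the trim transform [5].

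Section 3 shows that the normal coordinates of the sample are nearly quadratic in its tangent coordinates, and that the linear and quadratic monomials are far from linearly dependent on the sample. Section 4 deduces that $\mathsf{W}\mathsf{A}$ stretches normal vectors by $O(\delta^2\sqrt n)$ and tangent vectors by $\Omega(\sqrt n)$. Section 5 bounds $\sin\theta$ by the ratio of these two quantities.

## 3 Linear and quadratic monomials

### 3.1 Taylor estimates

**Lemma 3.1**

(i) $\|\mathsf{B}-\mathsf{Q}\|\le\delta\sqrt n$.

(ii) *For every unit vector $\nu\in\mathcal{T}^\perp$, there is $\mathsf{s}\in\mathcal{S}$ with $\|\mathsf{s}\|\le\frac12\sqrt m\,\delta$ and $\|\mathsf{A}\nu-\mathsf{Q}\mathsf{s}\|\le\frac16\delta^2\sqrt n$.*

*Proof.* The identity $\mathsf{a}\mathsf{a}^t-\mathsf{x}\mathsf{x}^t=\mathsf{a}(\mathsf{a}-\mathsf{x})^t+(\mathsf{a}-\mathsf{x})\mathsf{x}^t$ gives

$$\|\varphi(\mathsf{a})-\varphi(\mathsf{x})\|\le2\|\mathsf{a}-\mathsf{x}\|\qquad\text{for }\|\mathsf{a}\|,\|\mathsf{x}\|\le1. \tag{3.1}$$

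By (2.2), each of the $n$ rows of $\mathsf{B}-\mathsf{Q}$ thus has norm at most $\delta$. This proves (i).

For (ii), let $\mathsf{s}$ represent the quadratic form $\frac12\nu^t\mathrm{D}^2f|_{\mathsf{0}}(\mathsf{x},\mathsf{x})$ on $\mathcal{T}$. Its $m$ eigenvalues have absolute value at most $\delta/2$, which bounds $\|\mathsf{s}\|$. The $p$th entry of $\mathsf{A}\nu-\mathsf{Q}\mathsf{s}$ is $\nu^t\big(f(\mathsf{x}_p)-\frac12\mathrm{D}^2f|_{\mathsf{0}}(\mathsf{x}_p,\mathsf{x}_p)\big)$, and its absolute value is at most $\delta^2/6$ by (2.2). □

### 3.2 Independence on the sample

The next lemma contains the only probabilistic estimate in the proof.

**Lemma 3.2** *With probability at least $1-8/(c^4n)$,*

$$\|\mathsf{A}\mathsf{u}+\mathsf{Q}\mathsf{s}\|\ge\tfrac12c\sqrt n\,\|(\mathsf{u},\mathsf{s})\|\qquad\text{for all }(\mathsf{u},\mathsf{s})\in\mathcal{T}\times\mathcal{S}. \tag{3.2}$$

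*Proof.* Let $\mathsf{z}_p=(\mathsf{x}_p,\varphi(\mathsf{x}_p))$ and $\mathsf{G}=\frac1n\sum_p\mathsf{z}_p\mathsf{z}_p^t$. For a unit vector $\mathsf{h}=(\mathsf{u},\mathsf{s})\in\mathcal{T}\times\mathcal{S}$, we have $\mathsf{a}_p^t\mathsf{u}=\mathsf{x}_p^t\mathsf{u}$, and hence $\|\mathsf{A}\mathsf{u}+\mathsf{Q}\mathsf{s}\|^2=n\,\mathsf{h}^t\mathsf{G}\mathsf{h}$.

We first bound the expectation by comparison with the uniform distribution on a ball. Let $\tau=(1+\delta^2)^{-1/2}$. The density of $\mathsf{x}_p$ is proportional to $\det(\mathsf{I}+\mathrm{D}f^t\,\mathrm{D}f)^{1/2}$ on the projection of $\mathcal{M}_r$ to $\mathcal{T}$. By (2.2), this function lies between $1$ and $\tau^{-m}$, and the projection lies between the open balls of radii $\tau$ and $1$. On the smaller ball, the density is therefore at least $\tau^{2m}$ times the uniform density of that ball. So, if $\xi$ is uniform in the unit ball of $\mathcal{T}$ and $\mathsf{S}$ is the matrix corresponding to $\mathsf{s}$,

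$$\mathrm{E}[\mathsf{h}^t\mathsf{G}\mathsf{h}]\ \ge\ \tau^{2m}\,\mathrm{E}\big[(\tau\,\mathsf{u}^t\xi+\tau^2\,\xi^t\mathsf{S}\xi)^2\big]\ \ge\ \tau^{2m+4}\Big(\mathrm{E}[(\mathsf{u}^t\xi)^2]+\mathrm{E}[(\xi^t\mathsf{S}\xi)^2]\Big).$$

The cross term vanishes because it is odd in $\xi$.

By rotational symmetry, the moments of degree $k$ of $\xi$ are those of a standard Gaussian vector $\gamma$ in $\mathcal{T}$, multiplied by $\mathrm{E}\|\xi\|^k/\mathrm{E}\|\gamma\|^k$. Since $\mathrm{E}\|\xi\|^k=m/(m+k)$, $\mathrm{E}\|\gamma\|^2=m$ and $\mathrm{E}\|\gamma\|^4=m(m+2)$, the sum in parentheses equals

$$\frac{\|\mathsf{u}\|^2}{m+2}+\frac{2\|\mathsf{s}\|^2+(\operatorname{tr}\mathsf{S})^2}{(m+2)(m+4)}\ \ge\ 2c^2 .$$

Also, $\tau^{2m+4}\ge1-(m+2)\delta^2\ge\frac12$ by (2.1). Hence $\mathsf{h}^t\,\mathrm{E}[\mathsf{G}]\,\mathsf{h}\ge c^2$.

The $\mathsf{z}_p$ are independent and identically distributed, and $\|\mathsf{z}_p\mathsf{z}_p^t\|_F=\|\mathsf{z}_p\|^2\le2$. Thus $\mathrm{E}\|\mathsf{G}-\mathrm{E}[\mathsf{G}]\|_F^2\le4/n$. By Chebyshev's inequality, $\|\mathsf{G}-\mathrm{E}[\mathsf{G}]\|_F\le\frac34c^2$ except with probability at most $64/(9c^4n)<8/(c^4n)$. On this event, $\mathsf{h}^t\mathsf{G}\mathsf{h}\ge c^2/4$ for all unit vectors $\mathsf{h}\in\mathcal{T}\times\mathcal{S}$ at once, which is (3.2). □

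## 4 The matrix $\mathsf{W}\mathsf{A}$

Only three properties of the filter matter.

**Lemma 4.1** $\|\mathsf{W}\|\le1$, $\ \operatorname{rank}(\mathsf{I}-\mathsf{W})\le m_0$, *and* $\ \|\mathsf{W}\mathsf{B}\|\le\delta\sqrt n$.

*Proof.* The $w_i$ lie in $[0,1]$, and at most $m_0$ of them differ from $1$. This gives the first two claims. Next, $\|\mathsf{W}\mathsf{B}\|=\max_iw_i\lambda_i=\lambda_{m_0+1}$. Every $(m_0+1)$-dimensional subspace of $\mathbb{R}^{d_0}$ contains a unit vector $\mathsf{v}$ with $\mathsf{Q}\mathsf{v}=\mathsf{0}$, and then $\|\mathsf{B}\mathsf{v}\|\le\delta\sqrt n$ by Lemma 3.1(i). So $\lambda_{m_0+1}\le\delta\sqrt n$ by (1.1). □

**Lemma 4.2**

(i) *Every unit vector $\nu\in\mathcal{T}^\perp$ satisfies $\|\mathsf{W}\mathsf{A}\nu\|\le2\sqrt m\,\delta^2\sqrt n$.*

(ii) *If (3.2) holds, every unit vector $\mathsf{u}\in\mathcal{T}$ satisfies $\|\mathsf{W}\mathsf{A}\mathsf{u}\|\ge\frac14c\sqrt n$.*

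*Proof.* Lemmas 3.1(i) and 4.1 give

$$\|\mathsf{W}\mathsf{Q}\|\le\|\mathsf{W}\mathsf{B}\|+\|\mathsf{B}-\mathsf{Q}\|\le2\delta\sqrt n. \tag{4.1}$$

For (i), take $\mathsf{s}$ from Lemma 3.1(ii). Then

$$\|\mathsf{W}\mathsf{A}\nu\|\le\|\mathsf{W}\mathsf{Q}\|\,\|\mathsf{s}\|+\|\mathsf{A}\nu-\mathsf{Q}\mathsf{s}\|\le\big(\sqrt m+\tfrac16\big)\delta^2\sqrt n\le2\sqrt m\,\delta^2\sqrt n .$$

For (ii), let $V$ be the space of pairs $(\mathsf{u},\mathsf{s})\in\mathcal{T}\times\mathcal{S}$ such that $\mathsf{W}$ fixes $\mathsf{A}\mathsf{u}+\mathsf{Q}\mathsf{s}$. Since $\mathcal{T}\times\mathcal{S}$ has dimension $m+m_0$ and $\mathsf{I}-\mathsf{W}$ has rank at most $m_0$, we have $\dim V\ge m$. For $(\mathsf{u},\mathsf{s})\in V$, it follows from (3.2), (4.1) and (2.1) that

$$\|\mathsf{W}\mathsf{A}\mathsf{u}\|=\|(\mathsf{A}\mathsf{u}+\mathsf{Q}\mathsf{s})-\mathsf{W}\mathsf{Q}\mathsf{s}\|\ \ge\ \big(\tfrac12c-2\delta\big)\sqrt n\,\|(\mathsf{u},\mathsf{s})\|\ \ge\ \tfrac14c\sqrt n\,\|(\mathsf{u},\mathsf{s})\|. \tag{4.2}$$

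In particular, $\mathsf{u}=\mathsf{0}$ forces $\mathsf{s}=\mathsf{0}$. The map $(\mathsf{u},\mathsf{s})\mapsto\mathsf{u}$ from $V$ to $\mathcal{T}$ is therefore injective, and it is onto because $\dim V\ge m$. Thus every $\mathsf{u}\in\mathcal{T}$ satisfies (4.2) for some $\mathsf{s}$. As $\|(\mathsf{u},\mathsf{s})\|\ge\|\mathsf{u}\|$, this proves (ii). □

## 5 Proof of Theorem 1.1

Forming $\mathsf{B}$ takes $O(d^2n)$ time. If $\mathsf{l}_i$ is the $i$th column of $\mathsf{L}$, then $\mathsf{W}\mathsf{A}=\mathsf{A}-\sum_{i\le m_0}(1-w_i)\,\mathsf{l}_i(\mathsf{l}_i^t\mathsf{A})$, which can be evaluated in $O(dn)$ time. The two SVDs account for the rest of the time bound.

By Lemma 3.2, inequality (3.2) holds with probability at least $1-8(m+3)^4/n$. Assume that it does. Then $\sigma_m(\mathsf{W}\mathsf{A})\ge\frac14c\sqrt n$ by Lemma 4.2(ii) and (1.1).

The matrix $(\mathsf{W}\mathsf{A})^t$ maps the $i$th left singular vector of $\mathsf{W}\mathsf{A}$ to $\sigma_i(\mathsf{W}\mathsf{A})$ times the $i$th right singular vector. So every unit vector $\mathsf{v}\in\widehat{\mathcal{T}}$ equals $(\mathsf{W}\mathsf{A})^t\mathsf{y}$ for some $\mathsf{y}$ with $\|\mathsf{y}\|\le1/\sigma_m(\mathsf{W}\mathsf{A})$. For every unit vector $\nu\in\mathcal{T}^\perp$, Lemma 4.2(i) now gives

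$$\nu^t\mathsf{v}=\mathsf{y}^t\mathsf{W}\mathsf{A}\nu\ \le\ \frac{2\sqrt m\,\delta^2\sqrt n}{\frac14c\sqrt n}\ =\ 8\sqrt m\,(m+3)\,\delta^2 .$$

Since $\delta\le\kappa\varepsilon$, this is the stated bound on $\sin\theta$. Finally, $\theta\le\frac\pi2\sin\theta=O(\varepsilon^2)$. □

**Remark.** The argument applies to any $\mathsf{W}$ that satisfies Lemma 4.1, and the method of [11] is an example. Let $\tilde{\mathsf{x}}_p$ be the projection of $\mathsf{a}_p$ onto the span of the $m$ leading right singular vectors of $\mathsf{A}$, and let $\tilde{\mathsf{Q}}$ have rows $\varphi(\tilde{\mathsf{x}}_p)^t$. That method amounts to Step 3 with $\mathsf{W}$ the orthogonal projection whose kernel is the column space of $\tilde{\mathsf{Q}}$. Then $\|\mathsf{W}\|\le1$ and $\operatorname{rank}(\mathsf{I}-\mathsf{W})=\operatorname{rank}\tilde{\mathsf{Q}}\le m_0$. The leading singular subspace minimizes the sum of squared distances to the $\mathsf{a}_p$ among $m$-dimensional linear subspaces, so (3.1) and (2.2) give

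$$\|\mathsf{W}\mathsf{B}\|^2\le\|\mathsf{B}-\tilde{\mathsf{Q}}\|_F^2\le4\sum_p\|\mathsf{a}_p-\tilde{\mathsf{x}}_p\|^2\le4\sum_p\|\mathsf{a}_p-\mathsf{x}_p\|^2\le\delta^2n .$$

The error and probability bounds of Theorem 1.1 thus hold for this estimator as well, with running time $O(T_{\rm fsvd}(n,d)+dn)$.

## 6 Conclusion

The quadratic error bound follows from one condition on the sample, inequality (3.2), and the three properties of the filter in Lemma 4.1. The Poisson assumption serves only to establish (3.2). The same error bound therefore holds for any $n$ points of $\mathcal{M}_r$, random or not, for which (2.1) and (3.2) are satisfied. We have not tried to optimize the dependence on $m$.
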